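Claude

*Autonomous unpublished manuscript*

*Article*

# A Short Proof of Asymptotic Normality for Poisson Subsampling in Upper Expectation Regression

**Abstract:** Upper expectation regression minimizes the largest of finitely many group-wise quadratic losses. Liu (2025) stated that its Poisson subsample estimator is asymptotically normal about the full-data estimator. We give a short proof in Liu's setting: errors independent of the covariates, identifiable intercepts, a unique group of largest variance, finite third moments, and sampling probabilities at least of order $r/n$, where $n$ is the group size and $r\to\infty$ is the expected subsample size. Comparing the losses at one point shows that, with probability tending to one, the mini-max estimator equals a weighted least squares estimator. Two elementary inequalities finish the proof. The normal approximation at scale $\sqrt r$ needs no further hypothesis. The standardized form needs a nondegenerate variance, and we show that the published statement is false without such a condition. The condition is automatic when $r/n\to0$, and for Liu's robust optimal probabilities when $\limsup r/n<1$.

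**Keywords:** upper expectation; mini-max estimation; Poisson subsampling; asymptotic normality

**MSC:** 62J05; 62D05; 62E20

## 1. Introduction

Large datasets are often assembled from several sources, each with its own error distribution. Sublinear expectations [1] describe this situation through the worst case over a family of distributions. For finitely many groups, ref. [2] proposed minimizing the largest group-wise squared loss, and observed that the resulting estimator is approximately least squares in the noisiest group. A related worst-case criterion was studied in [3], and ref. [4] treated unknown groups.

Subsampling addresses the size of such datasets. Normal approximation under Poisson sampling is classical in survey theory [5]. For least squares in one group, ref. [6] gave a limit theorem for the subsample estimator under a weighted fourth moment condition on the covariates. Later, ref. [7] treated quasi-likelihood with ninth moments of the covariates, and ref. [8] treated smooth concave criteria with fourth moments of the score.

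Liu [9] joined these two lines of work. The main result there, Theorem 5, asserts that $V^{-1/2}(\tilde\beta-\hat\beta_N)$ is asymptotically standard normal. Here $\tilde\beta$ and $\hat\beta_N$ are the subsample and full-data mini-max estimators, and $V$ is a sandwich matrix. The argument in [9], the only one known to us, replaces the maximum by one loss plus a random remainder and then differentiates. It goes on to use a law of large numbers proved with fourth moments, and the Lindeberg–Feller theorem. This route requires control of the maximum on a neighborhood, and consistency of its minimizer.

Our first contribution is a proof that avoids these requirements. If one loss is the largest *at its own minimizer*, then that point minimizes the maximum. The mini-max estimator therefore has an exact formula with probability tending to one. The maximum is never expanded or differentiated, and no compact parameter space, argmin theorem or fourth moment is used.

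The tools are classical. The one-point comparison is the easy half of the saddle-point criterion ([10], Section 5.4), and it makes the reduction of [2] exact. The weighted least squares formula is also used in [6,9]. Our two inequalities are a truncation bound of von Bahr–Esseen type [11] and Lyapunov's characteristic function estimate ([12], Section 27). We prove all of these below.

Our second contribution is a correction. Theorem 5 of [9] allows every $r<n$, and in that generality it is false, because $V$ can be too small (Example 1). We prove the normal approximation at scale $\sqrt r$ in the setting of [9] with no added condition. The standardized form follows under an explicit lower bound on $V$, which we verify for all admissible probabilities when $r/n\to0$, and in several other cases.

Section 2 describes the model, Section 3 states the main theorem, and Section 4 examines the condition on $V$. Section 5 concludes. All proofs are in Appendix A.

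## 2. Upper Expectation Regression Model

### 2.1. Preliminaries

The number of groups $k$ and the dimension $d$ are fixed. In group $i$, let $(x_{ij},\varepsilon_{ij})$, $j\ge1$, be independent copies of $(\mathbf x_i,\varepsilon_i)$, where $\mathbf x_i\in\mathbb R^d$ is independent of $\varepsilon_i$. We observe $x_{ij}$ and
$$y_{ij}=\beta'x_{ij}+\varepsilon_{ij},\qquad i=1,\dots,k,\quad j=1,\dots,n.$$
Put $\mu_i=E\varepsilon_i$, $\sigma_i^2=\operatorname{Var}\varepsilon_i$ and $\xi_{ij}=\varepsilon_{ij}-\mu_i$. We write $\|\cdot\|$ for the Euclidean or operator norm, and "w.h.p." for "with probability tending to one".

**Assumption 1.** *All $\mathbf x_i$ and $\varepsilon_i$ have finite second moments, and each $\operatorname{Cov}(\mathbf x_i)$ is positive definite. There is an index $i_*$ with $\sigma_{i_*}^2>0$ and $\sigma_{i_*}^2>\sigma_i^2$ for all $i\ne i_*$.*

This makes the setting of [9] explicit. Independence is assumed in its Section 2.1, and uniqueness of $i_*$ in its Theorem 3 and in the proof of its Theorem 5. Positive definiteness is stated there for $E[\mathbf x\mathbf x']$, but the intercept in (1) below is determined only if $\operatorname{Cov}(\mathbf x_i)$ is also nonsingular.

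### 2.2. The Full-Data Estimator

The first stage is ordinary least squares within each group:
$$(\hat\mu_i,\hat b_i)=\arg\min_{m,b}\sum_{j=1}^n(y_{ij}-b'x_{ij}-m)^2.\tag{1}$$
For nonnegative weights $w=(w_{ij})$, define
$$L_i^w(b)=\frac1n\sum_{j=1}^nw_{ij}(y_{ij}-b'x_{ij}-\hat\mu_i)^2,\qquad Q^w(b)=\max_{1\le i\le k}L_i^w(b).$$
The estimator $\hat\beta_N$ minimizes $Q^w$ for $w\equiv1$.

We minimize over the whole space. Assumption 2 of [9] places the estimators in the interior of a ball. This gives the same estimators, since an interior minimizer of a convex function is global. Quantities that are well defined only w.h.p. may be given arbitrary values elsewhere.

**Theorem 1.** *Under Assumption 1, $\hat\beta_N=\hat b_{i_*}$ w.h.p. Consequently,*
$$\sqrt n(\hat\beta_N-\beta)\xrightarrow{d}N\big(0,\sigma_{i_*}^2\operatorname{Cov}(\mathbf x_{i_*})^{-1}\big).$$

For centered covariates this is Theorem 3 of [9]. Otherwise the estimated intercept contributes to the limit, and the matrix $E[\mathbf x\mathbf x']$ printed there must be replaced by the covariance matrix.

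## 3. General Poisson Subsampling

### 3.1. Poisson Subsampling Method

Let $r=r_n<n$, and let $p_{ij}\in(0,1]$ satisfy $\sum_jp_{ij}=r$ for each $i$. These probabilities may depend on the data and on a pilot sample. Let $\mathcal F$ be the $\sigma$-field generated by the data and the probabilities. Given $\mathcal F$, draw independent $\delta_{ij}\sim\operatorname{Bernoulli}(p_{ij})$. The subsample estimator $\tilde\beta$ minimizes $Q^w$ for $w_{ij}=\delta_{ij}/p_{ij}$.

### 3.2. Theoretical Properties

The next two conditions are Assumptions 3–5 of [9], with the third moment of the error understood as an absolute moment.

**Assumption 2.** *For every $i$, $E\|\mathbf x_i\|^3+E|\varepsilon_i|^3<\infty$.*

**Assumption 3.** *$\max_{i,j}(np_{ij})^{-1}=O_P(r^{-1})$.*

From now on, an omitted group index means $i_*$. Thus $x_j=x_{i_*j}$, $\mathbf x=\mathbf x_{i_*}$, $\xi=\varepsilon_{i_*}-\mu_{i_*}$, and so on. Put $e_j=y_j-\hat\beta_N'x_j-\hat\mu$ and $g_j=e_jx_j$. The matrices of [9] are
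$$\Sigma=\frac1n\sum_{j=1}^nx_jx_j',\qquad V_c=\frac1{n^2}\sum_{j=1}^n\Big(\frac1{p_j}-1\Big)g_jg_j',\qquad V=\Sigma^{-1}V_c\Sigma^{-1}.$$
Finally, let
$$q_i=\max_j\Big(\frac1{p_{ij}}-1\Big),\qquad q=q_{i_*},\qquad\tau=\Big\{\frac{q(1+q)}{n^2}\Big\}^{1/3}.$$
Since $r<n$, each $q_i$ is positive. Assumption 3 gives $q_i/n=O_P(r^{-1})$ and $\tau=O_P(r^{-2/3})$.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $n,r\to\infty$.*

*(i) For all $\mathcal F$-measurable vectors $t=t_n$ with $\tau\|t\|\xrightarrow{P}0$,*
$$E\big[e^{\mathrm it'(\tilde\beta-\hat\beta_N)}\mid\mathcal F\big]-e^{-t'Vt/2}\xrightarrow{P}0.\tag{2}$$
*In particular, (2) holds for $t=\sqrt r\,u$ with any fixed $u\in\mathbb R^d$.*

*(ii) If $V$ is invertible w.h.p. and*
$$\tau^2\|V^{-1}\|\xrightarrow{P}0,\tag{3}$$
*then*
$$V^{-1/2}(\tilde\beta-\hat\beta_N)\xrightarrow{d}N(0,I).$$
*This also holds given $\mathcal F$, in the sense that the conditional characteristic functions converge in probability.*

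## 4. Subsampling Strategies Covered by the Theorem

Condition (3) holds whenever $\|V^{-1}\|=o_P(r^{4/3})$, whereas the usual order of $\|V^{-1}\|$ is $r$. In the following cases it need not be assumed.

**Proposition 1.** *Let Assumptions 1–3 hold, and let $n,r\to\infty$. Then $V$ is invertible w.h.p. and (3) holds in each of these cases:*

*(a) $r/n\to0$ or, more generally, $\limsup r/n<P(\xi\,u'\mathbf x\ne0)$ for every $u\neq0$;*

*(b) $\max_jp_j\le1-\eta$ for a constant $\eta>0$ and all large $n$;*

*(c) $p_j=r/n$ for all $j$, and $n-r\to\infty$.*

If the covariates and errors have densities, then (a) covers all admissible probabilities with $\limsup r/n<1$. The robust A- and L-optimal probabilities of [9] have the form $p_{ij}=(1-\rho)p_{ij}^{os}+\rho r/n$, with fixed $\rho\in(0,1)$, $p_{ij}^{os}\in[0,1]$ and $\sum_jp^{os}_{ij}=r$. They lie between $\rho r/n$ and $1-\rho(1-r/n)$. Hence they satisfy Assumption 3, and they satisfy (b) when $\limsup r/n<1$.

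Some condition on $V$ is unavoidable.

**Example 1.** Take $k=d=1$ and let $\mathbf x=\pm1$ with equal probabilities. Let $\varepsilon$ be symmetric with $P(|\varepsilon|>s)=s^{-a}$ for $s\ge1$, where $a>3$. Choose $l$ to maximize $|e_l|$, and put $p_l=1/2$ and $p_j=1$ for $j\ne l$. Then $r=n-1/2$, and Assumptions 1–3 hold. However,
$$V=\frac{e_l^2}{n^2},\qquad\tilde\beta-\hat\beta_N=\frac{(w_l-1)e_lx_l}{n+w_l-1},\qquad w_l\in\{0,2\}.$$
Thus $|V^{-1/2}(\tilde\beta-\hat\beta_N)|=n/(n\pm1)\to1$, which rules out a normal limit.

Here $\max_j|e_j-\varepsilon_j|\xrightarrow{P}0$, and $n^{-1/a}\max_j|\varepsilon_j|$ has a positive limit in distribution. So $V^{-1}=O_P(r^{2-2/a})$. Letting $a\downarrow3$ shows that the exponent in the sufficient condition $\|V^{-1}\|=o_P(r^{4/3})$ cannot be increased.

## 5. Conclusions

Under Assumptions 1–3, the full-data and subsample mini-max estimators are w.h.p. least squares estimators in the same single group. The limit theorem of [9], with the necessary qualification on $V$, then reduces to two inequalities for independent sums. We do not treat ties for the largest variance, or growing $k$ or $d$. Condition (3) is sufficient, and we do not claim that it is necessary for every design.

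## Appendix A

Put $z_{ij}=(1,x_{ij}')'$, $\theta_i=(\mu_i,\beta')'$ and $\hat\theta_i=(\hat\mu_i,\hat b_i')'$. The normal equations for (1) give
$$\hat\theta_i-\theta_i=\Big(\frac1n\sum_jz_{ij}z_{ij}'\Big)^{-1}\frac1n\sum_jz_{ij}\xi_{ij}.$$
Under Assumption 1, the strong law and the central limit theorem for independent, identically distributed vectors therefore yield
$$\hat\theta_i\to\theta_i\ \text{ a.s.},\qquad\sqrt n(\hat\theta_i-\theta_i)\xrightarrow{d}N\big(0,\sigma_i^2(E[z_{i1}z_{i1}'])^{-1}\big).\tag{A1}$$

The first lemma removes the maximum.

**Lemma A1.** *Let Assumption 1 hold, and put $v_{ij}=(\xi_{ij},z_{ij}')'$. Suppose that, for every $i$,*
$$G_i^w:=\frac1n\sum_jw_{ij}v_{ij}v_{ij}'\xrightarrow{P}E[v_{i1}v_{i1}'].$$
*Then w.h.p. $Q^w$ and $L_{i_*}^w$ have the same unique minimizer.*

**Proof.** We have $L_i^w(b)=c'G_i^wc$ with $c=(1,\mu_i-\hat\mu_i,(\beta-b)')'$. So the coefficients of the quadratic polynomial $L_i^w$ converge in probability to those of
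$$\sigma_i^2+(b-\beta)'E[\mathbf x_i\mathbf x_i'](b-\beta).$$
Hence $L^w_{i_*}$ has w.h.p. a unique minimizer $b^w$, with $b^w\xrightarrow{P}\beta$ and $L_i^w(b^w)\xrightarrow{P}\sigma_i^2$ for every $i$. Group $i_*$ thus has the largest loss at $b^w$ w.h.p. On that event, every $b\ne b^w$ satisfies
$$Q^w(b)\ge L_{i_*}^w(b)>L_{i_*}^w(b^w)=Q^w(b^w).\qquad\square$$

The second lemma handles the sampling.

**Lemma A2.** *Fix real numbers $a_j$ and probabilities $p_j\in(0,1]$ with $q=\max_j(1/p_j-1)>0$. Let $w_j=\delta_j/p_j$ with independent $\delta_j\sim\operatorname{Bernoulli}(p_j)$. Put $T=n^{-1}\sum_j(w_j-1)a_j$ and $m_s=n^{-1}\sum_j|a_j|^s$. Then*
$$E|T|\le3\,m_{3/2}^{2/3}\,(q/n)^{1/3},\tag{A2}$$
$$\big|Ee^{\mathrm iT}-e^{-\operatorname{Var}(T)/2}\big|\le m_3\,q(1+q)/n^2.\tag{A3}$$

**Proof.** The variables $w_j-1$ are centered, with $E|w_j-1|\le2$, $E(w_j-1)^2=1/p_j-1\le q$ and $|w_j-1|\le1+q$. We may assume that $m=m_{3/2}>0$.

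Split $T$ according to whether $|a_j|\le M$. Bounding the first part by its standard deviation and the second term by term gives
$$E|T|\le(qM^{1/2}m/n)^{1/2}+2mM^{-1/2}.$$
The choice $M=(mn/q)^{2/3}$ proves (A2).

Next let $X_j=(w_j-1)a_j/n$, and let $Z_j$ be centered normal with the same variance. Then $E|Z_j|^3\le2(EX_j^2)^{3/2}\le2E|X_j|^3$, so Taylor's formula gives
$$|Ee^{\mathrm iX_j}-Ee^{\mathrm iZ_j}|\le\tfrac16\big(E|X_j|^3+E|Z_j|^3\big)\le q(1+q)|a_j|^3/n^3.$$
Now (A3) follows from $|\prod A_j-\prod B_j|\le\sum|A_j-B_j|$, which holds when all $|A_j|,|B_j|\le1$. $\square$

**Proof of Theorem 1.** By the law of large numbers, Lemma A1 applies with $w\equiv1$. By (1), $\hat b_{i_*}$ minimizes $L_{i_*}^1$, so $\hat\beta_N=\hat b_{i_*}$ w.h.p. The limit follows from (A1), because the lower right $d\times d$ block of $(E[z_{i1}z_{i1}'])^{-1}$ is $\operatorname{Cov}(\mathbf x_i)^{-1}$. $\square$

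**Proof of Theorem 2.** Let $w_{ij}=\delta_{ij}/p_{ij}$. We apply Lemma A2 given $\mathcal F$, and turn conditional moment bounds into $O_P$ bounds by Markov's inequality.

*Step 1: an exact formula.* By Assumption 2, the entries of $v_{ij}v_{ij}'$ have finite moments of order $3/2$. Applying (A2) to each entry gives
$$G_i^w-G_i^1=O_P\big((q_i/n)^{1/3}\big)=o_P(1).\tag{A4}$$
By Lemma A1, w.h.p. $\tilde\beta$ minimizes $L_{i_*}^w$ and $\hat\beta_N$ minimizes $L_{i_*}^1$. The normal equations of the latter problem say that $\sum_jg_j=0$. Those of the former then read
$$\tilde\beta-\hat\beta_N=\Sigma_w^{-1}S,\qquad\text{where}\quad\Sigma_w=\frac1n\sum_jw_jx_jx_j',\quad S=\frac1n\sum_j(w_j-1)g_j.\tag{A5}$$
Since $\Sigma$ has a positive definite limit, (A4) also gives $\Sigma_w^{-1}-\Sigma^{-1}=O_P((q/n)^{1/3})$.

*Step 2: the residuals.* By Theorem 1, $e_j=\xi_j-(\hat\theta-\theta)'z_j$ for all $j\le n$ w.h.p. On that event, (A1) gives
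$$\max_j|e_j-\xi_j|\le\|\hat\theta-\theta\|\Big(\sum_j\|z_j\|^3\Big)^{1/3}=O_P(n^{-1/6}).\tag{A6}$$
So w.h.p. $\|g_j\|\le(|\xi_j|+1)\|x_j\|$ for all $j\le n$. This bound has a finite third moment by independence, and hence $n^{-1}\sum_j\|g_j\|^3=O_P(1)$. Since $E(\|S\|^2\mid\mathcal F)\le qn^{-2}\sum_j\|g_j\|^2$, we obtain $S=O_P((q/n)^{1/2})$.

*Step 3: normal approximation.* Put $T=t'\Sigma^{-1}S$. Steps 1 and 2, with the inequality $(q/n)^{2/3}\le\tau$, give
$$t'(\tilde\beta-\hat\beta_N)-T=O_P\big(\|t\|(q/n)^{5/6}\big)=O_P\big(\tau\|t\|(q/n)^{1/6}\big)=o_P(1).$$
By bounded convergence, the conditional characteristic function in (2) differs from $E[e^{\mathrm iT}\mid\mathcal F]$ by a term tending to zero in $L^1$. Moreover, $\operatorname{Var}(T\mid\mathcal F)=t'Vt$, and (A3) with $a_j=t'\Sigma^{-1}g_j$ gives
$$E[e^{\mathrm iT}\mid\mathcal F]-e^{-t'Vt/2}=O_P(\tau^3\|t\|^3)=o_P(1).$$
This proves (i).

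For (ii), fix $u\in\mathbb R^d$ and take $t=V^{-1/2}u$. Then $\tau\|t\|\xrightarrow{P}0$ by (3), and $t'Vt=\|u\|^2$. So (2) is the conditional statement. Taking expectations and applying Lévy's continuity theorem gives the unconditional one. $\square$

**Proof of Proposition 1.** By Theorem 1, we may compute $V$ from $e_j=\xi_j-(\hat\theta-\theta)'z_j$. Let $\lambda$ be the least eigenvalue of $V_c$, so that $\|V^{-1}\|\le\|\Sigma\|^2/\lambda$. Independence and Assumption 1 give $P(\xi\,u'\mathbf x\ne0)>0$ for every $u\ne0$. In particular, $r/n\to0$ is a special case of the general condition in (a).

In cases (a) and (b), it suffices to show that $\liminf r\lambda>0$ almost surely, for then $\tau^2\|V^{-1}\|=O_P(r^{-1/3})$. By the strong law, almost surely $\hat\theta\to\theta$ and the empirical law of $(\xi_j,x_j)_{j\le n}$ converges weakly to the law of $(\xi,\mathbf x)$. Fix such an outcome, and let $u_n$ be a unit eigenvector for $\lambda$. Pass to a subsequence along which $r\lambda$ tends to its lower limit and $u_n\to u$. The empirical law of $(u_n'g_j)_{j\le n}$ then converges weakly to the law of $\xi\,u'\mathbf x$.

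Choose $c,\alpha>0$ with $P(|\xi\,u'\mathbf x|>c)>\alpha$, and in case (a) also with $\alpha>\limsup r/n$. By weak convergence, the set $J=\{j\le n:|u_n'g_j|>c\}$ eventually has at least $\alpha n$ elements. The Cauchy–Schwarz inequality gives $\sum_{j\in J}1/p_j\ge|J|^2/r$, and in case (b) we have $1/p_j-1\ge\eta/p_j$. Therefore, eventually,
$$r\lambda\ge\frac{c^2r}{n^2}\sum_{j\in J}\Big(\frac1{p_j}-1\Big)\ge\begin{cases}c^2\alpha(\alpha-r/n)&\text{in case (a)},\\ c^2\alpha^2\eta&\text{in case (b)}.\end{cases}$$
Both bounds stay away from zero.

In case (c), $q=(n-r)/r$. By (A6) and the law of large numbers,
$$\frac nqV_c=\frac1n\sum_je_j^2x_jx_j'\xrightarrow{P}\sigma_{i_*}^2E[\mathbf x\mathbf x'].$$
Hence $\|V^{-1}\|=O_P(n/q)$, and
$$\big(\tau^2\|V^{-1}\|\big)^3=O_P\Big(\frac{(1+q)^2}{nq}\Big)=O_P\Big(\frac1r+\frac1{n-r}\Big)=o_P(1).\qquad\square$$

## References

1. Peng, S. G-expectation, G-Brownian motion and related stochastic calculus of Itô type. In *Stochastic Analysis and Applications: The Abel Symposium 2005*; Springer: Berlin/Heidelberg, Germany, 2007; pp. 541–567.
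2. Lin, L.; Shi, Y.; Wang, X.; Yang, S. k-sample upper expectation linear regression: Modeling, identifiability, estimation and prediction. *J. Stat. Plan. Infer.* **2016**, *170*, 15–26. See also Equation (3.5) of their preprint *Sublinear expectation linear regression*, arXiv:1304.3559.
3. Meinshausen, N.; Bühlmann, P. Maximin effects in inhomogeneous large-scale data. *Ann. Stat.* **2015**, *43*, 1801–1830.
4. Li, X.; Yang, S. Robust linear regression under latent group heterogeneity. *arXiv* **2026**, arXiv:2604.24534.
5. Hájek, J. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Ann. Math. Stat.* **1964**, *35*, 1491–1523.
6. Zhu, R. Poisson subsampling algorithms for large sample linear regression in massive data. *arXiv* **2015**, arXiv:1509.02116.
7. Yu, J.; Wang, H.; Ai, M.; Zhang, H. Optimal distributed subsampling for maximum quasi-likelihood estimators with massive data. *J. Am. Stat. Assoc.* **2022**, *117*, 265–276.
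8. Wang, J.; Zou, J.; Wang, H. Sampling with replacement vs Poisson sampling: A comparative study in optimal subsampling. *arXiv* **2022**, arXiv:2205.08588.
9. Liu, Z. Optimal subsampling for upper expectation parametric regression. *Mathematics* **2025**, *13*, 1133.
10. Boyd, S.; Vandenberghe, L. *Convex Optimization*; Cambridge University Press: Cambridge, UK, 2004.
11. von Bahr, B.; Esseen, C.-G. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Stat.* **1965**, *36*, 299–303.
12. Billingsley, P. *Probability and Measure*, 3rd ed.; Wiley: New York, NY, USA, 1995.
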